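# How many logs it takes to build almost all trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of sites needed to infer an evolutionary tree depends on the shape of the tree. Erdős, Steel, Székely and Warnow bounded it in terms of the depth, and deduced that some power of $\log n$ is enough for almost all trees with $n$ leaves. We find the right power.

Consider the Neyman 2-state model with mutation probabilities in a fixed interval $[f,g]\subset(0,1/2)$, and put $z=2(1-2g)^2$. For a uniformly random tree, the length required to handle all such mutation probabilities has order $\log n$, $\log n\,(\log\log n)^2$ or $(\log n)^{1+2\log_2(1/z)}$, according as $z>1$, $z=1$ or $z<1$. For a Yule–Harding tree with $z<1$ it is $n^{2\zeta(z)+o(1)}$, for an explicit $\zeta(z)>0$. The polylogarithmic bound stated earlier for that distribution therefore fails in this range.

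These results come from bounds for individual trees, in which electrical resistance replaces depth. The upper bounds are attained in polynomial time. They also hold for the general Markov model, provided its transition probabilities and determinants are bounded away from zero.

## 1 Introduction

An evolutionary tree is inferred from sequences observed at its $n$ leaves, whose sites are assumed to evolve independently under a Markov process. A basic question is how many sites $k$ are needed to recover the unrooted tree with high probability. For now, take the Neyman 2-state model with mutation probabilities in a fixed interval $[f,g]\subset(0,1/2)$, and write $\theta=1-2g$ and $z=2\theta^2$.

Erdős, Steel, Székely and Warnow [9, 10] obtained the following results.

1. Their Witness-Antiwitness Method recovers $T$ when $k\ge C\theta^{-4\,\mathrm{depth}(T)}\log n$ [10, Theorem 11]. There is an analogue for the general Markov model [10, Theorem 14].
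2. For a uniformly random tree, their bound becomes $(\log n)^{1+8\log_2(1/\theta)+o(1)}$. They also state a polylogarithmic bound for Yule–Harding trees.
3. Every method needs $k$ of order at least $\log n$.

Later methods were faster [3, 6], and a phase transition was found at $z=1$. Mossel [13] showed that $O(\log n)$ sites suffice for balanced trees when $z>1$, and that some trees need $n^{\Omega(1)}$ sites when $z<1$. Daskalakis, Mossel and Roch [7] extended the logarithmic bound to all trees with $z>1$ whose edge lengths lie on a grid; see also [12, 16, 17]. For balanced trees, Mossel, Roch and Sly [14] removed the grid at the price of a second logarithm. These theorems concern the worst case. We know of no earlier work that determines the requirement of a random tree when $z\le1$.

We introduce the *Calibrated Clade Method* (CCM), and two parameters $R\le R^*$ of a model tree that are defined by electrical resistance. No grid is assumed. We prove the following.

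- **Every tree** (Theorems 2 and 3). Version A of CCM succeeds with $C(R^*)^2\log n$ sites. Since $R^*=O(\theta^{-2\,\mathrm{depth}(T)})$, this contains the bound of [10] for fixed $f,g$. Version B succeeds with $CR^2\log^4n$ sites. Conversely, if $R>\theta^{-2}$, then $cR^2$ sites cannot distinguish the model from a certain model on another tree, whose edges satisfy $\theta^2\le 1-2p(e)\le1-2f$.

- **Uniformly random trees** (Theorem 4). The requirement has the same order as
$$k^*(n)=\begin{cases}\log n,&z>1,\\ \log n\,(\log\log n)^2,&z=1,\\ (\log n)^{1+2\log_2(1/z)},&z<1.\end{cases}$$

- **Yule–Harding trees** (Theorem 5). For $z<1$ the requirement is $n^{2\zeta(z)+o(1)}$, where
$$\zeta(z)=\begin{cases}1-z,&z_0\le z<1,\\ z_0\log(2/z),&z<z_0,\end{cases}$$
and $z_0=0.373\ldots$ is the root of $z\log(2e/z)=1$ in $(0,1)$.

For example, when $g=1/4$, uniform trees need $\Theta(\log^3n)$ sites, where [10] gives $\log^{9+o(1)}n$. Yule–Harding trees need $n^{1+o(1)}$ sites. Section 6.2 locates the conflict between this last result and [10].

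The upper bounds hold for the general Markov model under the hypotheses of Section 2. The lower bounds are for two states, and for random trees they take every mutation probability equal to $g$. Unlike [10], we do not allow $f$ and $g$ to vary with $n$.

Several ingredients have known sources. The link between resistance and linear estimates of a root state is due to Evans, Kenyon, Peres and Schulman [11]. Growing a tree by estimating ancestral states comes from [7, 13]. Checking dependence through the children of two nodes is related to tests in [3, 7]. We also use the log-determinant distance [18], and a three-view identity of the kind used by Chang [4].

Section 2 contains the definitions, and Section 3 treats linear estimates. Section 4 describes CCM and proves it correct. Section 5 gives the bounds for a fixed tree, and Section 6 those for random trees. Section 7 lists what remains open.

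## 2 Definitions

**Notation.** Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the operator norm and $s_{\min}$ for the least singular value. Constants depend only on the fixed parameters $r,f,c_0,\theta$ below, and on $\epsilon$ where it appears. We assume that $n$ is large.

**(I) Trees.** The tree $T$ is unrooted and binary, with leaves $1,\dots,n$. The path from $u$ to $v$ has $|uv|$ edges.

Deleting an edge leaves two rooted trees, which we call *clades*; these are the edi-subtrees of [10]. Every clade other than a single leaf has two *child clades*. Inside a clade, $|u|$ is the depth of $u$ and $i\wedge j$ is the last common ancestor of $i$ and $j$.

The *representative* of a clade is its least-labelled leaf of minimum depth. Its depth is at most $\log_2n$. The parameter $\mathrm{depth}(T)$ of [10] is the largest depth of a representative over clades cut off by internal edges. So every representative has depth at most $\mathrm{depth}(T)+1$.

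Two clades are disjoint exactly when neither contains the root of the other. Three pairwise disjoint clades lie in three different branches at the median of their roots.

**(II) The model.** There are $r\ge2$ states. A state is drawn at some vertex and propagated by transition matrices $M(e)$. Let $\sigma_v$ be the state at $v$. The $k$ sites are independent copies of this process.

We assume that *all entries of the initial distribution and of every $M(e)$ are at least $f>0$*. Every marginal probability is then at least $f$. Every conditional probability across an edge, in either direction, is at least $f^2$. Hence, for adjacent $u,v$ and any function $\phi$,
$$\operatorname{Var}(\phi(\sigma_u)\mid\sigma_v)\ge f^2\operatorname{Var}\phi(\sigma_u).\tag{1}$$

Let $\xi_v\in\mathbb R^{r-1}$ be a function of $\sigma_v$ with mean zero and identity covariance, and put $A_{uv}=\mathbb E[\xi_u\xi_v^T]$. Then $\mathbb E[\xi_u\mid\sigma_v]=A_{uv}\xi_v$, and $A_{uv}=A_{uw}A_{wv}$ whenever $w$ is on the $uv$ path. For an edge $e=uv$, (1) gives $\|A_{uv}\|^2\le1-f^2$.

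Put $\theta_e=s_{\min}(A_{uv})$, and let $\theta(u,v)$ be the product of the $\theta_e$ along the $uv$ path. Our second assumption is that, for fixed $0<c_0\le1$ and $0<\theta<1$,
$$\theta(u,v)\ge c_0\theta^{|uv|}\quad\text{for all }u,v.\tag{2}$$
Write $\theta_0=c_0\theta$ and $z=2\theta^2$. A model satisfying both assumptions is *admissible*.

In the Neyman model we take $\xi_v=\sigma_v=\pm1$. Then $\theta_e=1-2p(e)$, and (2) holds with $c_0=1$ and $\theta=1-2g$.

The determinant condition $|\det M(e)|\ge\theta$ of [10] also implies (2). Indeed, if $F_{uv}$ is the joint probability matrix of $(\sigma_u,\sigma_v)$, then
$$\theta(u,v)\ge|\det A_{uv}|\ge|\det F_{uv}|\ge f^r\theta^{|uv|}.$$

**(III) Distances.** The distance $d(u,v)=-\log|\det A_{uv}|$ is additive along paths. Every edge has length in $[a,b]$, where $a=-\frac12\log(1-f^2)$ and $b=-(r-1)\log\theta_0$. Put $K=5b$.

**(IV) Resistance.** For a clade $X$ with root $v$ and a set $S$ of its leaves, define
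$$R(X,S)=\min_\psi\sum_{i,j\in S}\psi_i\psi_j\,\theta(v,i\wedge j)^{-2},\tag{3}$$
where $\psi$ ranges over probability vectors on $S$. Set $R(X,\emptyset)=\infty$. This quantity is one plus the effective resistance from $v$ to $S$, when the edge $e$ above $u$ has resistance $(1-\theta_e^2)\theta(v,u)^{-2}$.

Put $h=\lceil\log_2\log n\rceil+7$. We use three choices of $S$:

- $R(X)$ uses all leaves of $X$.
- $R_j(X)$ uses the leaves of depth at most $j$.
- $R^*(X)$ uses the set $S^*(X)$ consisting of the representative and the leaves of depth at most $h$.

Let $R$ and $R^*$ be the maxima of $R(X)$ and $R^*(X)$ over all clades. Concentrating $\psi$ on the representative gives
$$1\le R\le R^*\le c_0^{-2}\theta^{-2(\mathrm{depth}(T)+1)}.\tag{4}$$

Suppose that $X$ has child clades $X_1,X_2$, attached by edges with parameters $\theta_1,\theta_2$. Define
$$\Psi_X(x_1,x_2)=\min_{\alpha_i\ge0,\ \alpha_1+\alpha_2=1}\left(\alpha_1^2\theta_1^{-2}x_1+\alpha_2^2\theta_2^{-2}x_2+2\alpha_1\alpha_2\right),$$
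with $0\cdot\infty=0$. Splitting the sum in (3) gives
$$R(X,S)=\Psi_X\big(R(X_1,S\cap X_1),\,R(X_2,S\cap X_2)\big).\tag{5}$$
The function $\Psi_X$ is nondecreasing, and $\Psi_X(tx_1,tx_2)\le t\Psi_X(x_1,x_2)$ for $t\ge1$. Also, $R(X)\le\theta(v,u)^{-2}R(X')$ for every subclade $X'$ with root $u$.

**Lemma 1.** *For $\ell=\lceil C\log n\rceil$ with a suitable $C$, every clade satisfies $R_\ell(X)\le2R(X)$.*

*Proof.* If $\psi$ attains $R(X)$, then $\psi_i\le R(X)^{1/2}\theta(v,i)$. We have $R(X)=n^{O(1)}$ and $\theta(v,i)\le(1-f^2)^{|i|/2}$. So for large $C$ the leaves deeper than $\ell$ carry mass at most $1/4$. Deleting them and renormalizing multiplies (3) by at most $16/9$. □

## 3 A framework for estimating ancestral states

A *linear statistic* on a set $S$ of leaves is a sum $\sum_{i\in S}\phi_i(\sigma_i)$, considered up to an additive constant. For a vector space $\mathcal F$ of linear statistics on a clade with root $v$, define
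$$\nu(\mathcal F)=\min\{\|\operatorname{Cov}Y\|:\ Y\in\mathcal F^{r-1},\ \operatorname{Cov}(Y,\xi_v)=I\}.$$
This is $\infty$ if no such $Y$ exists. If the vector $U$ lists an orthonormal basis of $\mathcal F$ and $A=\operatorname{Cov}(U,\xi_v)$, then $\nu(\mathcal F)=(\min_{\|x\|=1}\|Ax\|)^{-2}$. We write $\nu(Y)$ for $\nu$ of the span of the coordinates of $Y$.

**Lemma 2.** *If $\mathcal F_1,\mathcal F_2$ are spaces on the child clades of $X$, then*
$$\nu(\mathcal F_1+\mathcal F_2)\le\Psi_X(\nu(\mathcal F_1),\nu(\mathcal F_2)).$$
*In particular, the space of all linear statistics on $S$ has $\nu\le R(X,S)$.*

*Proof.* Let $v_i$ be the root of $X_i$, and let $Y_i$ attain $\nu(\mathcal F_i)$. Up to constants, the vectors $A_{v_iv}^{-1}Y_i$ both have conditional mean $\xi_v$ given $\sigma_v$. They are conditionally independent, so their cross-covariance is $I$. Take their convex combination with weights $\alpha_i$. The last claim follows from (5) by induction, since a single leaf has $\nu=1$. □

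We write $\widehat{\operatorname{Cov}}$ for empirical covariance.

**Lemma 3.** *Fix a collection of $n^{O(1)}$ spaces of linear statistics, each of dimension $O(\log n)$. Given $k'\ge C\log n$ sites, with probability $1-O(n^{-2})$ we have*
$$|\widehat{\operatorname{Cov}}(F,G)-\operatorname{Cov}(F,G)|\le\tau\sqrt{\operatorname{Var}F\,\operatorname{Var}G},\qquad\tau=C\sqrt{\frac{\log n}{k'}},\tag{6}$$
*for all $F,G$ in the sum of any two spaces of the collection.*

*Proof.* Root $T$, and let $F$ be a linear statistic. Let $\phi_u(\sigma_u)$ be the centred conditional mean, given $\sigma_u$, of the terms of $F$ at or below $u$.

Reveal the states one at a time, parents before children. The martingale increment of $F$ at $u$ is $\phi_u-\mathbb E[\phi_u\mid\sigma_{\mathrm{parent}(u)}]$, or just $\phi_u$ at the root. Its absolute value is at most $2f^{-1/2}(\operatorname{Var}\phi_u)^{1/2}$. By (1), its second moment is at least $f^2\operatorname{Var}\phi_u$. The squares of the bounds therefore sum to at most $4f^{-3}\operatorname{Var}F$, and Azuma's inequality gives
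$$\mathbb P\big[|F-\mathbb EF|>t\sqrt{\operatorname{Var}F}\big]\le2e^{-f^3t^2/8}.$$

Thus a centred orthonormal basis of any space of linear statistics is an isotropic subgaussian vector, with a constant independent of the space. For such a vector in dimension $D$, the empirical second moment matrix of $k'\ge D+t^2$ samples is within $C\sqrt{(D+t^2)/k'}$ of $I$ in operator norm, except with probability $2e^{-t^2}$ [19, Theorem 4.6.1]. The sample mean has norm of the same order, by the subgaussian tail bound and a net of the sphere.

Take $t^2=C\log n$, and a union bound over pairs of spaces. □

## 4 The Calibrated Clade Method (CCM)

### 4.1 Definitions and preliminary material

The method has a parameter $W\ge1$. Throughout this section we assume that (6) holds for the statistics used, and that $\eta=\tau W$ is below a small constant. Section 5 arranges this.

**Definition 1.** A *node* represents a clade $X$ with root $v$. The method does not know $X$, but it stores the following data.

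- **(N1)** A vector $Y$ of $r-1$ linear statistics on $X$. It satisfies $\|\operatorname{Cov}Y\|\le2W$, and all singular values of $\operatorname{Cov}(Y,\xi_v)$ lie in $[1-C_0\eta,1+C_0\eta]$.
- **(N2)** Unless $X$ is a leaf, pointers to two nodes, its *children*, whose clades lie one in each child clade of $X$. The path from the root of a child to $v$ is the *stem* of that child. Its length $s$ is at most $K$, and an estimate $\hat s$ with $|\hat s-s|\le0.015a$ is stored.

A child may lie strictly inside a child clade, because branches along its stem may not have been found yet. Following pointers from a node produces a rooted binary tree, its *pointer tree*.

For a leaf, take the indicators of $r-1$ states and multiply them by the inverse square root of their empirical covariance matrix. By (6), this satisfies (N1).

For nodes $P,P'$, let $d(P,P')$ be the distance between their roots $v,v'$, and put
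$$\hat d(P,P')=-\log|\det\widehat{\operatorname{Cov}}(Y,Y')|.$$
Suppose that their clades are disjoint. Then
$$\operatorname{Cov}(Y,Y')=\operatorname{Cov}(Y,\xi_v)\,A_{vv'}\operatorname{Cov}(\xi_{v'},Y'),$$
and the empirical covariance differs from this by at most $2\eta$ in norm. Hence $e^{-\hat d}=(1+O(\eta))e^{-d}+O(\eta)$. For small $\eta$ we obtain
$$\text{for disjoint nodes,}\qquad\min(d,\hat d)\le7K\ \Longrightarrow\ |\hat d-d|\le0.01a.\tag{7}$$

### 4.2 Recognizing disjoint clades

When two clades overlap, $\hat d$ can be misleading. The next test detects this by looking down only two generations.

The *parts* of a node are its children and grandchildren, each taken with its stem. Its *upper parts* are its children. A leaf node has itself as its only part and upper part, with a stem of length $0$.

For parts $U$ of $P$ and $U'$ of $P'$, put
$$\delta(U,U')=\hat d(U,U')-\hat s(U)-\hat s(U').$$
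Let $\lambda$ be the maximum of $\delta$ over pairs of upper parts. Let $\mu$ be the minimum of $\delta$ over all pairs of parts.

**Definition 2.** The nodes $P,P'$ are *partners* if no leaf node is a part of both, $\lambda\le2K+a$, and $\mu\ge\max(a,\lambda)-a/2$.

**Lemma 4.** *Disjoint nodes at distance at most $2K$ are partners. Partners are disjoint and at distance at most $3K$.*

*Proof.* Let $v,v'$ be the roots and $d=d(v,v')$. Whenever (7) applies to a pair of parts, $\delta$ is within $0.04a$ of the same expression formed with true values.

Suppose that the nodes are disjoint and $d\le2K$. Then $d\ge a$, and (7) applies to all pairs of parts. The true expression equals $d$ for upper parts and is at least $d$ for the others. So the test is passed.

Conversely, suppose that the test is passed. We first prove:

$(*)$ If two upper parts have stems at distance $x\le3K$, then $\mu\le x+0.04a$.

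Call the parts $U,U'$, with roots $u,u'$. Suppose that $u'$ lies in the clade of $U$. The stem of $U'$ then either lies in that clade or passes through $u$. In both cases $u$ is within $x$ of that stem. The part $U$ is not a leaf, since otherwise $U=U'$ would be a common leaf. Replace $U$ by a child lying in a branch at $u$ that does not contain $u'$. The new stem contains $u$, so the distance between the stems is still at most $x$.

Now $u'$ is outside the current $U$. If the root of the current $U$ lies in $U'$, make the same replacement for $U'$. The current $U$ lies in a single branch at $u'$, and the replacement lies in another.

In every case we end with disjoint parts whose roots are within $s(U)+x+s(U')\le5K$. Now (7) gives $(*)$.

If $v=v'$, then $(*)$ with $x=0$ contradicts $\mu\ge a/2$. So $v\ne v'$. Choose an upper part of $P$ in a branch at $v$ not containing $v'$, or take $P$ itself if it is a leaf. Choose one for $P'$ in the same way. These parts are disjoint, and the path between their roots passes through $v$ and $v'$. Their estimated distance is at most $\lambda+2K+0.03a\le7K$. By (7),
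$$d\le\lambda+0.04a\le3K.$$

Suppose that $v'$ lies in the clade of $P$. Then the stem of one child of $P$ contains the first edge of the path from $v$ to $v'$. The stems of the upper parts of $P'$ contain $v'$. So $(*)$ applies with $x\le d-a$ and gives $\mu\le\lambda-0.92a$, a contradiction.

By symmetry, neither clade contains the root of the other. □

### 4.3 Making new nodes

Let $P_1,P_2,P_3$ be mutual partners, with roots $v_i$ and statistics $Y_i$. Let $v$ be the median of their roots, and let $X$ be the clade with root $v$ that contains $P_1$ and $P_2$. Put
$$\hat s_1=\tfrac12\big(\hat d(P_1,P_2)+\hat d(P_1,P_3)-\hat d(P_2,P_3)\big),$$
and define $\hat s_2,\hat s_3$ similarly. By (7), $\hat s_i$ is within $0.015a$ of $d(v_i,v)$.

We proceed only if every $\hat s_i\le4b+a/2$. The three true lengths are then at most $4b+0.52a\le K$.

First we normalize $Y_3$. Let $H_i=\operatorname{Cov}(Y_i,\xi_v)$. By (N1), $\|H_i\|\le2$ and $\|H_i^{-1}\|\le2e^K$ once $C_0\eta\le1/2$. For $i\ne j$ we have $C_{ij}:=\operatorname{Cov}(Y_i,Y_j)=H_iH_j^T$. Therefore
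$$C_{31}C_{21}^{-1}C_{23}=H_3H_3^T.$$
Let $\hat\Gamma$ be the symmetric part of the empirical version of the left side. Then $\hat\Gamma=H_3H_3^T+O(\eta)$. Put $Z=\hat\Gamma^{-1/2}Y_3$ and $H=\operatorname{Cov}(Z,\xi_v)$. We obtain
$$HH^T=I+O(\eta),\qquad\|\operatorname{Cov}Z\|=O(W).\tag{8}$$
These constants do not depend on $C_0$, so calibration errors do not accumulate.

Next take a space $\mathcal F$ of linear statistics on $X$, to be specified in Section 4.4. By least squares, find $Y\in\mathcal F^{r-1}$ that minimizes $\operatorname{tr}\widehat{\operatorname{Cov}}\,Y$ subject to $\widehat{\operatorname{Cov}}(Y,Z)=I$. If the minimum exists and is at most $W$, create a *candidate* node for $X$. It has statistic $Y$, children $P_1,P_2$, and *outgroup* $P_3$.

**Lemma 5.** *(i) Every candidate satisfies (N1) and (N2), for a suitable constant $C_0$.*

*(ii) If $\nu(\mathcal F)\le W/(2r)$, then a candidate is created, and $\nu(Y)\le(1+C_1\eta^2)\nu(\mathcal F)$.*

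*Proof.* (i) By (6) and (8), $\|\operatorname{Cov}Y\|\le2W$ and $\operatorname{Cov}(Y,Z)=I+O(\eta)$. The vertex $v$ separates the leaves used by $Y$ from those used by $Z$. So $\operatorname{Cov}(Y,Z)=\operatorname{Cov}(Y,\xi_v)H^T$, and (8) gives (N1). Property (N2) was checked above.

(ii) Let $U$ list an orthonormal basis of $\mathcal F$, and let $A=\operatorname{Cov}(U,\xi_v)$. Then $\|A\|\le1$ and $s_{\min}(A)^2\ge2r/W$. By (6),
$$D:=\widehat{\operatorname{Cov}}\,U=I+O(\tau),\qquad B:=\widehat{\operatorname{Cov}}(U,Z)=AH^T+O(\tau\sqrt W).$$
The error $\tau\sqrt W$ is at most $\eta\,s_{\min}(A)$. The least squares solution is
$$Y=(B^TD^{-1}B)^{-1}B^TD^{-1}U.$$
Its empirical covariance is $(B^TD^{-1}B)^{-1}$, whose trace is at most $(r-1)(1+O(\eta))W/(2r)\le W$. So a candidate is created.

In the basis $U$, the span of $Y$ is the range of $D^{-1}B$. Let $\Pi$ be the orthogonal projection onto this range. For every $x$,
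$$\|D^{-1}Bx-AH^Tx\|\le O(\eta)\|AH^Tx\|.$$
Since $H$ is invertible, $\|(I-\Pi)Ay\|\le O(\eta)\|Ay\|$ for every $y$. By Pythagoras, $s_{\min}(\Pi A)^2\ge(1-O(\eta^2))s_{\min}(A)^2$. This is the claim. □

The same clade may be produced more than once. Repetitions are recognized as follows.

**Lemma 6.** *Let $P$ be a candidate with outgroup $P_3$, and let $P'$ be a node or a candidate. They represent the same clade if and only if $P'$ is a partner of $P_3$, is not a partner of $P$, and satisfies $|\hat d(P',P_3)-\hat d(P,P_3)|<a/2$.*

*Proof.* Necessity follows from Lemma 4 and (7).

For sufficiency, note that both clades are disjoint from $P_3$. Rooting $T$ at $v_3$ shows that they are equal, strictly nested, or disjoint. By (7), their distances from $P_3$ differ by less than $0.52a$, which excludes strict nesting. Their roots are within $8b+1.6a\le2K$ of each other. If they were disjoint, they would therefore be partners. □

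### 4.4 The algorithm

There are two versions.

- **Version A.** Every round uses all $k$ sites. The space $\mathcal F$ consists of the linear statistics on $S^*$ of the pointer tree of $P_1$. Put $\ell'=1$.
- **Version B.** The sites are divided into equal blocks, one for each round. The space $\mathcal F$ is spanned by the coordinates of $Y_1$ and $Y_2$. Put $\ell'=\ell$, as in Lemma 1.

**The CCM algorithm**

Start with one node for each leaf. Perform $(\ell'+2)\lceil\log_2n\rceil+1$ rounds of the following steps.

1. Find all pairs of partners.
2. Apply Section 4.3 to every ordered triple of mutual partners.
3. Find the partners among nodes and candidates together, and group them by clade using Lemma 6.
4. Give each candidate the score $\hat s_1+\hat s_2$. Give each old node that is not a leaf its stored $\hat s_1+\hat s_2$, plus $a/2$. Keep a member of least score in each group, and redirect pointers to the members kept.

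Finally, find a node whose pointer tree has leaf set $\{2,\dots,n\}$. Attach leaf 1 to its root and return the result. If there is no such node, return *Fail*.

After each round there is at most one node per clade, and a clade that has a node always keeps one. By Lemma 4, each node at the start of a round has $O(1)$ partners. So a round creates $O(n)$ candidates.

### 4.5 Proof of correctness of CCM

**Theorem 1.** *Assume that (6) holds in every round and that $\eta$ is small enough. Version A returns $T$ if $W\ge8r\theta_0^{-2}R^*$. Version B returns $T$ if $W\ge8r\theta_0^{-2}R$ and $(1+C_1\eta^2)^\ell\le2$.*

*Proof.* Leaves are called *finished* from the start. Another clade $X$ is finished at a given time if, from that time on:

- it has a node whose children represent its two child clades;
- both child clades are finished;
- in Version B, its statistic satisfies
$$\nu(Y)\le(1+C_1\eta^2)^jR_j(X)\tag{9}$$
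for all $0\le j\le\ell$.

Leaves satisfy (9). For other clades, (9) is vacuous at $j=0$. Call a clade *ready* if it is a leaf or both its child clades are finished.

*A single round.* Let $X$ have root $v$, and suppose that the following hold.

- One child clade $X_1$ is finished.
- Some node inside the other child clade has its root within four edges of $v$.
- Some node disjoint from $X$ has its root within four edges of $v$.

These conditions persist in later rounds. The three nodes are mutual partners and pass the length test of Section 4.3. Take the node of $X_1$ as $P_1$.

In Version A its pointer tree is $X_1$ itself, so Lemma 2 gives $\nu(\mathcal F)\le\theta_0^{-2}R^*$. In Version B, (9) and Lemma 1 give $\nu(\mathcal F)\le4\theta_0^{-2}R$. In both cases Lemma 5 creates a candidate for $X$.

Suppose, in addition, that the other child clade itself has a node. Then there is a candidate whose children are the two child clades. Any other pair of children has a total stem length larger by at least $a$, and scores have error at most $0.03a$. So in this round and every later one, Step 4 keeps a new candidate with the true children.

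In Version B, suppose that both children satisfy (9) with index $j-1$ at the start of such a round. Lemma 2, equation (5) and Lemma 5(ii) show that $X$ satisfies (9) with index $j$ at its end.

In particular, a ready clade with a disjoint node within four edges is finished after one round.

*Counting rounds.* Let $X_0$ be the clade obtained by deleting leaf 1. Give its subclades their Strahler orders. A leaf has order $0$. Another clade has the larger order of its children if these differ, and their common order plus one otherwise. All orders are at most $\log_2n$.

Suppose that all clades of order less than $s$ are ready. We show that those of order $s$ are ready after $\ell'+2$ further rounds.

The clades of order $s$ form maximal chains $X_1\supset\dots\supset X_t$. Here $X_i$ has child clades $B_i$ and $X_{i+1}$, and we write $B_{t+1}=X_{t+1}$. All the $B_i$ have order less than $s$, so they are ready.

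- In the first round every $B_i$ becomes finished. A neighbouring $B_{i\pm1}$ is a leaf or has a finished child, which supplies a disjoint node within four edges.
- In the second round each $X_i$ with $2\le i\le t$ gets a node, using the triple $B_i,B_{i+1},B_{i-1}$.
- In every later round these $X_i$ get their true children, using $B_i,X_{i+1},B_{i-1}$.

In Version B, induction on $j$ shows that, from the $j$-th of these later rounds onward, all of $X_2,\dots,X_t$ satisfy (9) up to index $j$. So in either version $X_2,\dots,X_t$ are finished after $\ell'$ later rounds, and $X_1$ is ready.

Thus $X_0$ is ready before the last round. That round finishes it, with leaf 1 as the outgroup. No other clade contains all of $2,\dots,n$, so the output is $T$. □

## 5 How CCM performs on a given tree

### 5.1 Sequence length needed by CCM

**Theorem 2.** *For every admissible model on every binary tree, each of the following holds with probability $1-o(1)$.*

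*(i) If $k\ge C(R^*)^2\log n$, Version A returns $T$, using $O(n^2k\log n)$ arithmetic operations.*

*(ii) If $k\ge CR^2\log^4n$, Version B returns $T$, using $O(n^2k)$ arithmetic operations.*

*The method needs $r,f,c_0,\theta$, but not $R$ or $R^*$.*

*Proof.* (i) Each pointer stands for a path of at most $K/a$ edges. So $S^*$ of any pointer tree is contained in a subtree of $T$ with $O(2^h+\log n)=O(\log n)$ vertices. There are only $n^{O(1)}$ such subtrees, because each is determined by a starting vertex and a walk around it.

Apply Lemma 3 to the spaces of all linear statistics on the leaves of these subtrees. This collection is fixed in advance. By induction on the rounds, it covers every statistic that the method chooses, however the choice depends on the data.

Take $W=c\sqrt{k/\log n}$. A small $c$ makes $\eta$ small, and a large $C$ then gives $W\ge8r\theta_0^{-2}R^*$. Theorem 1 applies.

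There are $O(\log n)$ rounds. Each computes $O(n^2)$ covariances and solves $O(n)$ least squares problems of dimension $O(\log n)$.

(ii) There are $\Theta(\log^2n)$ blocks. Condition on the blocks preceding a round. Apply Lemma 3 to the spaces spanned by the statistics of at most two current nodes. These spaces are independent of the current block; for a leaf, the space is simply that of all functions of its state. Thus (6) holds in every round with probability $1-o(1)$, with $\tau=O(k^{-1/2}\log^{3/2}n)$.

Take $W=c\sqrt k/\log^2n$. Then $\eta=O(c/\sqrt{\log n})$, so $(1+C_1\eta^2)^\ell\le2$ for small $c$. Theorem 1 applies when $C$ is large.

Store each statistic by its $O(n)$ coefficients. A round with $k'$ sites then costs $O(n^2k')$. □

By (4), part (i) contains the sequence length bound of [10, Theorem 11] for fixed $f,g$. It also contains that of [10, Theorem 14] for fixed parameters, when the transition probabilities are bounded below.

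### 5.2 A lower bound under the Neyman 2-state model

In this subsection the model is Neyman's, with $p(e)\in[f,g]$ and $\theta=1-2g$. For a clade $X$ with root $v$, put
$$m_X=\mathbb E[\sigma_v\mid\text{leaves of }X],\qquad Q(X)=\mathbb E\,m_X^2.$$
Given $\sigma_v$, the leaf pattern of $X$ has density $1+\sigma_vm_X$ with respect to its unconditional law.

The next comparison is in the spirit of Pemantle and Peres [15].

**Lemma 7.** $Q(X)\le2/R(X)$.

*Proof.* Put $x_i=\theta_im_{X_i}$ for the child clades. Their leaf patterns have joint density $1+x_1x_2$ with respect to the product $\mathbb P_0$ of their laws, and $m_X=(x_1+x_2)/(1+x_1x_2)$. Under $\mathbb P_0$ the $x_i$ are independent and symmetric. Averaging over the sign of $x_1$ gives
$$1-Q(X)=\mathbb E_0\frac{(1-x_1^2)(1-x_2^2)}{1-x_1^2x_2^2}\ge\prod_{i=1}^2\big(1-\theta_i^2Q(X_i)\big).$$

Put $G(X)=-\log(1-Q(X))$ and $\delta_i=1-\theta_i^2$. The function $t\mapsto-\log(1-\theta_i^2(1-e^{-t}))$ vanishes at $0$. Its derivative is
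$$\frac{\theta_i^2}{1+\delta_i(e^t-1)}\le\frac{\theta_i^2}{(1+\delta_it/2)^2}.$$
Integrating yields
$$\frac{G(X)}2\le\sum_{i=1}^2\frac{\theta_i^2\,G(X_i)/2}{1+\delta_i\,G(X_i)/2}.$$

Carrying out the minimization in (5) shows that $J(X)=1/(R(X)-1)$ satisfies this recursion with equality, with $J$ in place of $G/2$. Both quantities are infinite at leaves. Hence $G\le2J$, and
$$Q\le1-e^{-2J}\le\frac{2J}{1+J}=\frac2{R(X)}.\qquad\square$$

**Lemma 8.** *Let a clade $X$ have child clades $(X_1,X_2)$ and $(X_3,X_4)$, with $R(X_i)\ge\rho$ for all four $i$. Exchange $X_2$ and $X_3$. The top six edges of the new clade can be given parameters in $[\theta^2,1-2f]$ so that the two one-site distributions have Kullback–Leibler divergence at most $C\rho^{-2}$, in either direction. If the six original parameters are equal, they need not be changed.*

*Proof.* Let $v$ and $v_i$ be the roots of $X$ and $X_i$. Let $t,t'$ be the parameters of the two top edges. In the new clade, give both top edges the parameter $t_*=\max(t,t')$. Give the edge above $X_i$ the parameter $\theta(v,v_i)/t_*$, computed in the old model. These values lie in the stated range, and each $\theta(v,v_i)$ is preserved.

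Put $y_i=\theta(v,v_i)m_{X_i}$. Condition on $\sigma_v=\sigma$, and take the product $\mathbb P_0$ of the four leaf-pattern laws as reference. The old model has density
$$\big(1+\sigma(y_1+y_2)+t^{-2}y_1y_2\big)\big(1+\sigma(y_3+y_4)+t'^{-2}y_3y_4\big).$$
The new density has the same form, with indices $2,3$ exchanged and with $t_*$ in place of $t,t'$. Both densities are at least $(2f)^4$.

Their constant and linear terms agree. So their difference is a multilinear polynomial in the $y_i$, with bounded coefficients and with all terms of degree at least two. Under $\mathbb P_0$ the $y_i$ are independent and bounded by $1$. By Lemma 7, their second moments are at most $2/\rho$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is therefore $O(\rho^{-2})$.

The joint law of $\sigma_v$ and the leaves outside $X$ is unchanged. Given $\sigma_v$, those leaves are independent of $X$. The chain rule and data processing complete the proof. □

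**Theorem 3.** *Suppose that $R>\theta^{-2}$. There is a Neyman model on a different tree, with all $\theta_e\in[\theta^2,1-2f]$, such that for $k\le cR^2$ every method errs with probability at least $1/4$ on one of the two models. If the original mutation probabilities are all equal, the second model has the same ones.*

*Proof.* Choose $X$ with $R(X)=R$. Since $R>\theta^{-2}$, neither $X$ nor a child clade of it is a leaf. Its four grandchild clades satisfy $R(X_i)\ge\theta^4R$. By Lemma 8, the divergence for $k$ sites is $O(k/R^2)$. Apply Pinsker's inequality. □

So $R^2$ gives the requirement of each such model tree, in this two-point sense, up to a factor $O(\log^4n)$.

## 6 Sequence length needed on random trees

### 6.1 The uniform distribution

Put $\Lambda(j)=\sum_{i=0}^jz^{-i}$. If $j=\log_2\log n+O(1)$, then $\Lambda(j)^2\log n=\Theta(k^*(n))$.

**Theorem 4.** *Let $T$ be uniformly distributed over the binary trees on $n$ labelled leaves.*

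*(i) With probability $1-o(1)$, the tree $T$ has the following property. For every admissible model on $T$ and every $k\ge Ck^*(n)$, Version A succeeds with probability $1-o(1)$.*

*(ii) In the Neyman model with all $p(e)=g$, every method succeeds with probability at most $Ck/k^*(n)+o(1)$, the probability being over both the tree and the sites.*

*Proof.* Delete a specified leaf and order the children at random. The result is a uniform ordered binary tree with $2n-3$ vertices and uniformly assigned labels.

List its vertices in preorder, recording whether each is a leaf. This word is distributed as the initial segment of a sequence of fair bits, conditioned on an event of probability $\Theta(n^{-3/2})$. Without the conditioning, the tree read from any fixed position is a branching process in which each vertex has zero or two children with equal probability.

(i) Define the *mass* of a rooted tree as $\sum2^{-|i|}$, summed over its leaves of depth at most $h$.

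In the branching process, reveal which vertices of depth less than $h$ are leaves. If these contribute less than $1/4$ to the mass, then there are $N\ge\frac34 2^h$ vertices at depth $h$. For the total mass to stay below $1/4$, fewer than $N/3$ of them can be leaves. By Hoeffding's inequality this has probability at most
$$e^{-N/18}\le e^{-2^h/24}\le n^{-5}.$$
Take a union bound over the $n$ deleted leaves and the $2n-3$ positions, and divide by the probability of the conditioning event. With probability $1-o(1)$, every clade has mass at least $1/4$.

In such a clade, take $\psi_i$ proportional to $2^{-|i|}$ on the leaves of depth at most $h$. Let $\psi(u)$ be the total weight at or below $u$. Kraft's inequality gives $\psi(u)\le4\cdot2^{-|u|}$, and the weights on any one level sum to at most $1$. By (2) and (3),
$$R^*(X)\le c_0^{-2}\sum_u\psi(u)^2\theta^{-2|u|}\le4c_0^{-2}\Lambda(h).$$
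Now apply Theorem 2(i).

(ii) Choose $j$ so that $t=2^{j+2}$ lies in $(\frac1{16}\log_2n,\frac18\log_2n]$. The complete binary tree with $t$ leaves is encoded by a word of length $2t-1$.

Cut the first $2n-3$ fair bits into disjoint blocks of this length. The number of blocks equal to that word is binomial, with mean at least $n^{3/4}/\log_2n$. By a Chernoff bound, it is at least $M=\lceil\sqrt n\rceil$ with probability $1-o(1)$, even after the conditioning.

Fix an ordered shape with $M$ such disjoint complete clades. Let $T_\alpha$ be obtained by making the exchange of Lemma 8 in the $\alpha$-th of them. The trees $T_\alpha$ are distinct. Each exchange only permutes leaf labels. So, given the shape, each $T_\alpha$ has the same distribution as $T$.

For a complete tree of height $i$, (5) gives the recursion $x_i=x_{i-1}/z+1/2$ for its value $x_i$ of $R(X)$, with $x_0=1$. Hence $x_j\ge\Lambda(j)/2$. By Lemma 8, the law of $k$ sites on $T_\alpha$ has divergence at most $Ck/\Lambda(j)^2$ from the law on $T$.

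Fano's inequality bounds the average success probability over $T_1,\dots,T_M$ by
$$\frac{Ck/\Lambda(j)^2+\log2}{\log M}.$$
Averaging over labels and shapes proves (ii). □

### 6.2 The Yule–Harding distribution

A rooted Yule–Harding tree grows from one leaf by repeatedly splitting a uniformly chosen leaf. Labels are assigned uniformly, and suppressing the root gives $T$.

We use the following standard description [1]. Order the children. In a tree with $N$ leaves, the size of the left subtree is uniform on $\{1,\dots,N-1\}$. Given their sizes, the two subtrees are independent Yule–Harding trees. An ordered shape thus has probability $\prod_u(N_u-1)^{-1}$, where $N_u$ is the number of leaves below the internal vertex $u$.

Splitting a leaf multiplies its contribution to $\sum_i(y/2)^{|i|}$ by $y$. Hence, for $0<y\le1$,
$$\mathbb E\sum_i(y/2)^{|i|}=\prod_{s=1}^{N-1}\Big(1+\frac{y-1}s\Big)\le N^{y-1}.\tag{10}$$

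Taking $y=1/2$ shows that, with probability $1-o(1)$, no leaf is within $\frac15\log_2n$ edges of the root. So $\mathrm{depth}(T)=\Omega(\log n)$, as also follows from Devroye [8]. The estimate $(1+o(1))\log_2\log_2n$ in [10, Theorem 10(ii)] is therefore incorrect. The polylogarithmic bound stated there for this distribution rests on that estimate.

The exponent $\zeta$ reflects the known profile of binary search trees [5]. Part (ii) of the next lemma uses an embedded branching process, a standard device for branching random walks [2].

**Lemma 9.** *Give every edge the parameter $\theta$, with $z<1$, and fix $\epsilon>0$.*

*(i) A rooted Yule–Harding tree $X$ with $N$ leaves has $R(X)\ge N^{\zeta(z)-\epsilon}$ with probability tending to $1$ as $N\to\infty$.*

*(ii) With probability $1-o(1)$, the unrooted tree $T$ has $R\le n^{\zeta(z)+\epsilon}$.*

*Proof.* (i) Keep only the diagonal terms in (3). By Cauchy–Schwarz,
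$$R(X)\ge\Big(\sum_i(z/2)^{|i|}\Big)^{-1}.$$
For $z\ge z_0$, apply (10) and Markov's inequality.

For $z<z_0$, put $p=\log(2/z)/\log(2/z_0)>1$. Then
$$\sum_i(z/2)^{|i|}\le\Big(\sum_i(z_0/2)^{|i|}\Big)^p.$$
Apply (10) with $y=z_0$. The identity $1-z_0=z_0\log(2/z_0)$ gives $p(1-z_0)=\zeta(z)$.

(ii) It suffices to prove the bound with $O(\epsilon)$ in place of $\epsilon$.

*A bound with constant probability.* Let each leaf split at rate $1$ in continuous time. At time $t$, the expected number of leaves of depth $j$ is $e^{-t}(2t)^j/j!$.

Put $\varphi(x)=x\log(2e/x)-1$. Choose $x=z$ if $z>z_0$, and otherwise choose $x$ slightly above $z_0$. Then $\varphi(x)>0$ and
$$0<x\log(2/z)-\varphi(x)<\zeta(z)+\epsilon.$$
Take a large constant $t_0$, put $j=\lceil xt_0\rceil$, and let $\beta=e^{-t_0}(2t_0)^j/j!$. Stirling's formula gives $\log\beta=t_0\varphi(x)+O(\log t_0)$. So we can arrange that
$$\beta>1,\qquad 1<\theta^{-2j}/\beta\le e^{(\zeta(z)+\epsilon)t_0}.$$

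Select the leaves of depth $j$ at time $t_0$. Among their descendants select the leaves of depth $2j$ at time $2t_0$, and so on. The selected leaves form a Galton–Watson process with mean $\beta$ and bounded offspring. Its generation sizes satisfy $\mathbb EZ_q^2=O(\beta^{2q})$. By the Paley–Zygmund inequality, $Z_q\ge\beta^q/2$ with probability at least some constant $p_0>0$.

Consider ordered pairs $i,i'$ in generation $q$ whose last common selected ancestor is in generation $s$. Their expected number is $O(\beta^{2q-s})$, and they satisfy $|i\wedge i'|\le(s+1)j$. Hence
$$\mathbb E\sum_{i,i'}\theta^{-2|i\wedge i'|}\le C\beta^{2q}\sum_{s=0}^q(\theta^{-2j}/\beta)^s\le C'\beta^{2q}e^{(\zeta(z)+\epsilon)qt_0}.$$
Take $\psi$ uniform on generation $q$, and apply Markov's inequality. With probability at least $p_0/2$, the tree at time $qt_0$ has $R(X)=O(e^{(\zeta(z)+\epsilon)qt_0})$.

Take the least $q$ with $qt_0\ge(1+\epsilon)\log n$. The number of leaves at that time is geometric with parameter $e^{-qt_0}$. So it is below $n$ with probability at most $n^{-\epsilon}$. By (5), splitting a leaf cannot decrease $R(X)$. Therefore, for every $N\le n$, a Yule–Harding tree with $N$ leaves has
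$$R(X)\le n^{\zeta(z)+O(\epsilon)}\tag{11}$$
with probability at least $p_0/4$.

*All clades at once.* Choose $j'$ with $2^{j'}=\Theta(\log n)$ and $(1-p_0/4)^{2^{j'}}\le n^{-3}$. Consider a Yule–Harding tree with at most $n$ leaves.

If it has a leaf of depth at most $j'$, then $R(X)\le\theta^{-2j'}$. Otherwise it has $2^{j'}$ subtrees at depth $j'$, which are independent Yule–Harding trees given their sizes. Except with probability $n^{-3}$, one of them satisfies (11). Since $\theta^{-2j'}$ is polylogarithmic, the whole tree then satisfies (11) with a larger implied constant.

In our rooted tree with $n$ leaves, the expected number of vertices whose descendant subtree violates this bound is thus $O(n^{-2})$. Every clade of $T$ is such a subtree or has one as a child clade. This proves (ii). □

**Theorem 5.** *Let $T$ have the Yule–Harding distribution, suppose that $z<1$, and fix $\epsilon>0$.*

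*(i) With probability $1-o(1)$, the tree $T$ has the following property. For every admissible model on $T$ and every $k\ge n^{2\zeta(z)+\epsilon}$, Version B succeeds with probability $1-o(1)$.*

*(ii) In the Neyman model with all $p(e)=g$, if $k\le n^{2\zeta(z)-\epsilon}$, then every method fails with probability bounded away from zero.*

*Proof.* (i) By (2), the value of $R$ is at most $c_0^{-2}$ times its value when all edges have parameter $\theta$. Combine Lemma 9(ii) with Theorem 2(ii).

(ii) Work with ordered, labelled, rooted trees. Let $\mathcal G$ be the event that the left child of the root has four grandchild clades, each with at least $n/16$ leaves and with $R(X_i)\ge n^{\zeta(z)-\epsilon/3}$. The uniform splitting rule and Lemma 9(i) show that $\mathbb P[\mathcal G]\ge c>0$.

On $\mathcal G$, let $T'$ be obtained by exchanging the two middle grandchild clades. This map is an involution of $\mathcal G$. It changes only two factors in $\prod_u(N_u-1)^{-1}$, and each of these remains of order $1/n$. So the probabilities of $T$ and $T'$ differ by a bounded factor.

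By Lemma 8, the laws of $k$ sites on $T$ and $T'$ have divergence $O(n^{-\epsilon/3})$. Let $\mathrm{err}(T)$ be the error probability of a given method on $T$. Then $\mathrm{err}(T)+\mathrm{err}(T')\ge1-o(1)$ on $\mathcal G$. Consequently,
$$(1-o(1))\,\mathbb P[\mathcal G]\le\mathbb E\big[(\mathrm{err}(T)+\mathrm{err}(T'))\mathbf 1_{\mathcal G}\big]\le C\,\mathbb E[\mathrm{err}(T)].\qquad\square$$

## 7 Summary and future research

The depth measures the distance to one leaf, whereas resistance accounts for what many leaves reveal together. Under the Neyman model with fixed $f,g$, this change determines the sequence length of uniform trees up to a constant factor. For Yule–Harding trees with $z<1$ it determines the exponent, which is positive and changes form at $z_0$.

Three questions remain.

1. Theorems 2(ii) and 3 differ by a factor $\log^4n$. For arbitrary trees with $z>1$ and edge lengths on a grid, [7] uses fewer logarithms than Theorem 2(ii). We have not determined the order for each tree up to a constant.
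2. Our lower bounds are for two states. With more states, nonlinear statistics may do better than $R$ suggests.
3. We have not determined the dependence on $f$ and $g$ when they vary with $n$.
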